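# The Minimum Training Length of Semi-Blind Cascaded Channel Estimation for RIS-Aided MIMO with Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-blind estimation lets a base station learn the channels of a reconfigurable intelligent surface (RIS) from payload data and a few pilots. This paper determines how few, for $M$ antennas, $N$ RIS elements, $K$ users, Rayleigh fading and i.i.d. Gaussian data. For every $(M,N,K)$, we find the exact number of pilots needed for the error of the noiseless system to vanish as the data block grows. When $N\ge K-M$, it is $\max\{K,\lfloor K^2/(2M)\rfloor+1\}$. The converse allows arbitrary reflection coefficients and feedback. The construction uses four RIS states, and on-off switching alone suffices when $M\ge2$ and $N\ge 2K+2$. For $N\ge 2K$, a polynomial-time receiver attains the minimum when $K\le 2M$ and otherwise uses fewer than $K$ extra pilots. Finally, consider $K\ge2M$, noise variance $0<\sigma^2\le1$, $T_d$ data slots and $26K^2/M\le T_p\le NK/(2M)$ pilots. The best normalized cascaded-channel error of a nonadaptive, power-limited design is then $\min\{1,\ \sigma^2K^2/(MT_p)+NK^2/(M^2T_d)\}$, up to a factor $O(\log^2K)$.

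## I. Introduction

### A. Motivation

A passive RIS cannot measure its own channels, so the base station (BS) must infer them from reflected signals. With pilots alone, the benchmark training length is that of Wang, Liu and Cui [2],
$$K+N+\max\{K-1,\lceil (K-1)N/M\rceil\},\tag{1}$$
which grows with the size of the surface.

He, Liu, Yuan, Zhang and Liang [1] proposed to keep the RIS switching while data are sent, and to estimate the channels and the data jointly. Their Table I reports minimum training lengths in noiseless simulations with QPSK data. For $(M,N,K)=(256,128,20)$ and long blocks, their algorithm needs 20 pilots where (1) gives 167.

The experiment leaves open how far data can replace pilots, and whether $K$ pilots always suffice. We answer both questions for Gaussian data, the standard model of capacity-approaching signaling. The answer changes at $K=2M$.

### B. Contributions

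All results assume i.i.d. Rayleigh fading and i.i.d. Gaussian data.

1. We determine the minimum training length of the noiseless system with long data blocks, for every $(M,N,K)$ (Proposition 2). It equals $K$ exactly when $K<2M$. For $2M\le K\le M+N$ it is quadratic in $K$. No RIS pattern, feedback rule or estimator can lower it.

2. For $N\ge2K$, we give a polynomial-time receiver that uses only linear algebra (Proposition 1). Its training length is optimal for $K\le2M$ and within $K$ of optimal otherwise. It never detects the data.

3. For $K\ge2M$, $0<\sigma^2\le1$ and $26K^2/M\le T_p\le NK/(2M)$, we find the optimal error of nonadaptive, power-limited designs at finite block length, up to a factor $O(\log^2K)$ (Proposition 3).

### C. Related Work

The length (1) is sufficient for pilot-only estimation and is minimal within the three-phase protocol of [2]. The semi-blind results of [1] rest on simulations and a replica calculation. The tensor receivers of [3], [4] come with identifiability conditions, but they resend the data under a known code over several sub-frames. Here, as in [1], every slot carries fresh data. To our knowledge, no exact pilot count was previously known for this model.

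Without a RIS, the whitening-rotation method [5] learns the channel covariance from data and the remaining unitary factor from pilots. We use the same division of labor. Recent Cramér–Rao and identifiability analyses of semi-blind estimation without a RIS appear in [6], [7].

Several of our tools are borrowed. Dimension counts for incidence sets are standard in phase retrieval and matrix recovery [8], [9]. Topological obstructions and savings from unitarity are known in quantum tomography [10], [11]. Results for generic measurements do not apply here, because the $M$ measurements in a slot share one pilot vector and one binary pattern. We handle this through the ranks of cyclic intervals, which underlie positroid varieties [12]. The receiver uses a displacement identity in the spirit of [13], and the finite-length converse uses the van Trees method [14].

### D. Organization and Notation

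Sections II and III give the model and the problem. Section IV develops the receiver, Section V states the performance limits, and Section VI concludes. The proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(X^HY)$. The pseudoinverse is $X^+$, and $\jmath=\sqrt{-1}$. The relation $\lesssim$ hides an absolute constant. "Generic" means outside a proper algebraic subset.

## II. System Model

Let $M,N,K\ge1$. As in [1], the BS receives
$$y_t=A(s_t)x_t+w_t,\qquad A(s)=G\operatorname{diag}(s)F+H.\tag{2}$$
The RIS pattern $s_t\in\mathbb C^N$ is known to the BS, and $w_t\sim\mathcal{CN}(0,\sigma^2I_M)$ is independent noise. The matrices $G\in\mathbb C^{M\times N}$, $F\in\mathbb C^{N\times K}$ and $H\in\mathbb C^{M\times K}$ are independent and constant over the block. Their entries are i.i.d. circular Gaussian, with variance $1/N$ for $G$ and $1/K$ for $F$ and $H$.

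Let $g_n$ be column $n$ of $G$, and let $f_n^T$ be row $n$ of $F$. The cascaded channel of element $n$ is $C_n=g_nf_n^T$, and $C\in\mathbb C^{MN\times K}$ stacks these matrices. We also write
$$B=\begin{bmatrix}H\\F\end{bmatrix},\qquad \Gamma=BB^H.$$

## III. Problem Formulation

### A. Semi-Blind Scheme

The first $T_p$ slots carry pilots. The next $T_d$ slots carry independent data $x_t\sim\mathcal{CN}(0,I_K)$. A *design* specifies the pilots and all the patterns. It is *adaptive* if these choices may depend on earlier outputs.

Rescaling $g_n$ and $f_n$ inversely leaves (2) unchanged, so the targets are $C$ and $H$. With posterior means $\hat C$ and $\hat H$, the normalized errors are
$$\varepsilon_C=\frac1M\mathbb E\|C-\hat C\|_F^2,\qquad \varepsilon_H=\frac1M\mathbb E\|H-\hat H\|_F^2.$$
Both equal one when nothing is observed.

### B. Minimum Training Length

Call $T_p$ *feasible* if some fixed design with $T_p$ pilots gives $\varepsilon_C+\varepsilon_H\to0$ as $T_d\to\infty$ when $\sigma=0$. The design may be adaptive and may use arbitrary complex reflection coefficients. Let $T_p^\star$ be the least feasible value.

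The constructions for this problem are nonadaptive and use the following data patterns.

**Assumption 1.** In the data slots, the entries of the patterns are i.i.d. with full support on one of these alphabets:

- (a) $\{0,1,-1,\jmath\}$, for any $(M,N,K)$;
- (b) $\{0,1\}$, provided that $M\ge2$ and $N\ge2K+2$.

Case (b) is the Bernoulli on-off pattern of [1].

## IV. Semi-Blind Channel Estimation via Covariances and a Krylov Recursion

### A. Blind Stage

A noiseless data output under pattern $s$ has covariance
$$\Sigma(s)=HH^H+\sum_n\big(s_nC_nH^H+s_n^*HC_n^H\big)+\sum_{n,n'}s_ns_{n'}^*C_nC_{n'}^H.\tag{3}$$
This is a combination of $O(N^2)$ monomials in $s$, with $s_n^*=s_n=s_n^2$ in case (b). Regressing $y_ty_t^H$ on the distinct monomials estimates their coefficients. The receiver fixes the scaling ambiguity by setting the first entry of each $g_n$ to one.

**Lemma 1.** *Under Assumption 1, the normalized $G$ and $\Gamma$ can be computed from these coefficients for almost every channel.*

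The data therefore reveal $B$ up to a unitary factor on the right. It remains to find that factor.

### B. Pilot Stage

If $K\le M$, we sound each user once with the RIS off. This gives $H$, and then $F=(FH^H)H(H^HH)^{-1}$.

Now let $K>M$ and $N\ge2K$. Put
$$q=\lceil K/(2M)\rceil,\qquad k_1=\lceil K/2\rceil,\qquad k_2=\lfloor K/2\rfloor.$$
We use $2q$ patterns: the all-off pattern, and the indicators of $2q-1$ disjoint groups of $M$ elements. The groups exist because $(2q-1)M<K+M<N$. Stack the $2q$ matrices $A(s)$ vertically.

Sound the first $k_1$ users, one at a time, under each of the first $q$ patterns. Sound the other $k_2$ users under each of the last $q$ patterns. Form a $K\times K$ matrix $Z$ from $k_1$ rows of the upper half of the stack and $k_2$ rows of the lower half. The pilots give its diagonal blocks $Z_{11}$ and $Z_{22}$. The blind stage gives $\Gamma_Z=ZZ^H$.

We also need one pair $(u_0,v_0)$ with $v_0=Zu_0$. Let $\Pi=\operatorname{diag}(I_{k_1},0)$.

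- If $K=2qM$, sound user 1 under the last $q$ patterns as well. Take $u_0=e_1$ and $v_0=Ze_1$.
- If $K<2qM$, the lower half of the stack has an unused row $z^H$. The blind stage gives $\alpha=\Gamma_Z^{-1}Zz$, which satisfies $z=Z^H\alpha$. Splitting vectors into blocks of sizes $k_1$ and $k_2$, take
$$u_0=Z^H\Pi\alpha=\begin{bmatrix}Z_{11}^H\alpha_1\\ z_2-Z_{22}^H\alpha_2\end{bmatrix},\qquad v_0=\Gamma_Z\Pi\alpha.$$
Both vectors are known without further pilots.

The known matrix $D=\operatorname{diag}(Z_{11},-Z_{22})$ satisfies
$$D=\Pi Z-Z(I-\Pi).\tag{4}$$
This identity turns one input-output pair of $Z$ into another:
$$u_{i+1}=D^H\Gamma_Z^{-1}v_i,\qquad v_{i+1}=Du_i+(\Gamma_Z\Pi\Gamma_Z^{-1}-\Pi)v_i.\tag{5}$$

**Algorithm 1** (for $K>M$).

1. Compute $G$ and $\Gamma$ from the data, and from them $\Gamma_Z$ and $BZ^H$.
2. Form $D$ and $(u_0,v_0)$, and run (5) for $K-1$ steps.
3. Set $Z=[v_0,\dots,v_{K-1}][u_0,\dots,u_{K-1}]^{-1}$.
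4. Set $B=(BZ^H)Z^{-H}$, and output $H$ and $C$.

### C. Guarantee and Computational Complexity

**Proposition 1.** *Let $N\ge2K$, and let Assumption 1 hold. The receiver uses*
$$T_p=\begin{cases}K(K+1)/(2M),&\text{if }2M\text{ divides }K,\\ K\lceil K/(2M)\rceil,&\text{otherwise}\end{cases}\tag{6}$$
*pilots. For almost every channel, its error is $O(\sigma+T_d^{-1/2})$ in probability as $\sigma\to0$ and $T_d\to\infty$. Its arithmetic cost is polynomial in $(M,N,K)$ and linear in $T_d$.*

Appendix A proves Lemma 1 and Proposition 1. The constant in the error bound depends on the channel, and we do not bound the conditioning of (5).

## V. Performance Limits

### A. Main Result

**Proposition 2.** *For all $M,N,K\ge1$,*
$$T_p^\star=\begin{cases}K,&K<2M,\\[2pt] 2(K-M)+1,&K\ge2M,\ N\le M,\\[2pt] \left\lfloor\dfrac{r(2K-r)}{2M}\right\rfloor+1,&K\ge2M,\ N\ge M,\end{cases}\tag{7}$$
*where $r=\min\{K,M+N\}$ in the last case. The minimum is attained by a nonadaptive design with on-off pilot patterns and any data patterns satisfying Assumption 1.*

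The proof is in Appendix B. When $N\ge K-M$, formula (7) becomes
$$T_p^\star=\max\{K,\lfloor K^2/(2M)\rfloor+1\}.$$
Here $K^2$ is the real dimension of the unitary group, and $2M$ is the number of real observations per pilot. The final $+1$ reflects a parity obstruction when the two counts agree. The length (6) equals this minimum for $K\le2M$ and exceeds it by less than $K$ otherwise.

### B. Finite Noise and Block Length

Let $\varepsilon_C^\star$ be the infimum of $\varepsilon_C$ over nonadaptive designs whose reflection coefficients have modulus at most one and whose pilots satisfy $\sum_{p\le T_p}\|x_p\|^2\le KT_p$. Define
$$\eta_p=\frac{\sigma^2K^2}{MT_p},\qquad \eta_d=\frac{NK^2}{M^2T_d}.$$

**Proposition 3.** *Suppose that $K\ge2M$, $0<\sigma^2\le1$, $T_d\ge1$ and $26K^2/M\le T_p\le NK/(2M)$. Then*
$$\min\{1,\eta_p+\eta_d\}\ \lesssim\ \varepsilon_C^\star\ \lesssim\ \eta_p+\eta_d\log^2K.$$
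*A polynomial-time receiver attains the upper bound with reflection coefficients in $\{\pm1,\pm\jmath\}$.*

The proof is in Appendix C. In this range, the surface size enters only through the data term. Replacing the roughly $NK/M$ pilots in (1) takes on the order of $NK^2/M^2$ data slots, up to the logarithmic factor, however small the noise is.

### C. Case Study

Table I evaluates the formulas for the values $N=128$ and $K=20$ used in [1]. On-off switching suffices in every column.

**Table I. Training lengths for $N=128$ and $K=20$.**

| $M$ | 256 | 16 | 10 | 8 | 5 | 2 |
|---|---|---|---|---|---|---|
| Pilots only, (1) | 167 | 300 | 392 | 452 | 635 | 1364 |
| Receiver of Section IV, (6) | 20 | 20 | 21 | 40 | 42 | 105 |
| Minimum, (7) | 20 | 20 | 21 | 26 | 41 | 101 |

The first column agrees with the 20 pilots observed in [1]. That experiment used QPSK data, which lack unitary invariance and are not covered by our converse.

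## VI. Conclusions

We determined the minimum training length of noiseless semi-blind RIS channel estimation with long blocks of Gaussian data. Exactly $K$ pilots are needed while $K<2M$, whatever the size of the surface. Beyond that load, a large surface requires $\lfloor K^2/(2M)\rfloor+1$ pilots. It remains open whether a polynomial-time receiver attains (7) exactly for all $K>2M$, and whether the logarithmic factor in Proposition 3 can be removed.

## Appendix A: Proofs of Lemma 1 and Proposition 1

### 1. Proof of Lemma 1

*Case (a).* The functions $1,s,s^*,|s|^2$ are linearly independent on $\{0,1,-1,\jmath\}$. Hence (3) gives $HH^H$, every $C_nH^H$ and every $C_nC_{n'}^H$. The matrix $C_nC_n^H=\|f_n\|^2g_ng_n^H$ gives the normalized $g_n$. The first row of $C_n$ is then $f_n^T$, so all entries of $\Gamma$ are known.

*Case (b).* Put $b_n=Hf_n^*$ and $\gamma=FF^H$. The coefficients of the multilinear form of (3) are $HH^H$ and
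$$R_n=g_nb_n^H+b_ng_n^H+\gamma_{nn}g_ng_n^H,\qquad Q_{nn'}=\gamma_{nn'}g_ng_{n'}^H+\gamma_{nn'}^*g_{n'}g_n^H\quad(n\ne n').$$
The following statements hold almost surely.

If $M\ge3$, the ranges of two matrices $Q_{nn'}$ with the same $n$ intersect in $\mathbb Cg_n$. If $M=2$, the map $z\mapsto g_nz^H+zg_n^H$ has real rank three, so three of the matrices $Q_{nn'}$ span its image. The orthogonal complement of that image among Hermitian matrices is spanned by $uu^H$, where $u\perp g_n$. In either case we obtain $G$, and then every off-diagonal $\gamma_{nn'}$.

For disjoint $K$-sets $I,J$ not containing $n$, invertibility of $F_I$ and $F_J$ gives
$$\gamma_{nn}=\gamma_{nJ}\gamma_{IJ}^{-1}\gamma_{In}.$$
Thus $\gamma$ is known. Set $F_0=\gamma_{\cdot I}\gamma_{II}^{-1/2}$. Then $F=F_0U$ for a unitary $U$, and $HF^H=H_0F_0^H$ with $H_0=HU^H$.

The matrix $R_n$ gives $b_n$ modulo $\mathbb Cg_n$, which is a linear condition on $H_0$. These conditions determine $H_0$ if
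$$\Delta f_n^*\in\mathbb Cg_n\ \text{ for all }n\quad\Longrightarrow\quad\Delta=0.$$
This is a polynomial full-rank condition. It holds when $f_k=f_{K+k}=e_k$ and $g_k,g_{K+k}$ are independent for each $k\le K$, so it holds almost surely. We obtain $HF^H$, and hence $\Gamma$. ∎

### 2. Proof of Proposition 1

First assume exact covariances and noiseless pilots. The case $K\le M$ is immediate, so let $K>M$.

Given $G$, the stack in Section IV-B is almost surely a surjective linear image of $B$, because each group contributes an invertible $M\times M$ block of $G$. Hence $Z$ has a density, and so does $(Z,\alpha)$ when $\alpha$ is used.

Suppose that $v_i=Zu_i$. Then $\Gamma_Z^{-1}v_i=Z^{-H}u_i$, and (4) gives
$$u_{i+1}=(\Pi+\tilde\Pi-I)u_i,\qquad \tilde\Pi=Z^H\Pi Z^{-H},$$
$$Zu_{i+1}=\Gamma_Z\Pi\Gamma_Z^{-1}v_i-Z(I-\Pi)u_i=v_{i+1}.$$
It remains to show that $u_0,\dots,u_{K-1}$ are independent. Their determinant is rational in $(Z^*,\alpha)$, so one example suffices.

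Let $P_1$ be the orthogonal projector onto the span of $e_1$ and the complete pairs $e_2+e_3,\ e_4+e_5,\dots$. Let $P_2$ be the orthogonal projector onto the span of $e_1+e_2,\ e_3+e_4,\dots$, with $e_K$ added if $K$ is odd. Both have rank $k_1$. The matrix $P_1+P_2-I$ is tridiagonal with nonzero subdiagonal, so $e_1\in\operatorname{range}P_1$ is a cyclic vector for it.

Idempotents of equal rank are similar. A change of basis therefore realizes $(P_1,P_2,e_1)$ as $(\Pi,\tilde\Pi,e_1)$ for some $Z$. Another realizes it as $(\tilde\Pi,\Pi,Z^H\Pi\alpha)$ for some $(Z,\alpha)$. These are the required examples for the two choices of $u_0$.

With finite data and noise, the regression coefficients and pilot outputs have errors $O(T_d^{-1/2}+\sigma)$ in probability. Every later step is a matrix product, a full-rank least-squares solve, a positive definite square root, or the extraction of a singular subspace separated by a gap. These operations are locally Lipschitz at the true values and have polynomial cost. ∎

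## Appendix B: Proof of Proposition 2

### 1. Converse

Give the receiver $G$ and any randomness of the design at the start, and give it $\Gamma$ after the pilots. Conditional on the pilot history, the law of the data phase depends on $B$ only through $\Gamma$, even for adaptive patterns. Feasibility therefore requires $B$ to be almost surely a function of this side information and the pilot history.

Each pilot makes linear measurements of $B$ that are chosen from earlier outputs. By induction on the pilots, the conditional law of $B$ before $\Gamma$ is revealed is the Gaussian prior restricted to the affine space of consistent matrices.

If $T_p<K$, choose a unit vector $z$ orthogonal to all pilots. The map $B\mapsto B(I-2zz^H)$ preserves this conditional law and $\Gamma$, and it changes $B$ almost surely. Hence $T_p^\star\ge K$.

Now let $K\ge2M$, and put
$$m=\min\{M,N\},\qquad K'=K-M+m,\qquad r=\min\{K',N+m\}.$$
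Rotate the antenna coordinates so that the last $M-m$ rows of $G$ vanish. Let $H_0$ consist of the corresponding rows of $H$, and let $B_1$ consist of the other $N+m$ rows of $B$. Reveal $H_0$ and $B_1H_0^H$ at the start as well.

What remains unknown is $\tilde B=B_1Q$, where the columns of $Q$ form an orthonormal basis of $\ker H_0$. It is an $(N+m)\times K'$ i.i.d. Gaussian matrix independent of the revealed quantities. Each pilot measures at most $m$ linear functionals of $\tilde B$, and $\Gamma$ adds only $\Phi(\tilde B)=\tilde B\tilde B^H$.

After the pilots, $\tilde B$ has a positive density on an affine space $\mathcal A$ of real dimension
$$a\ge2(N+m)K'-2mT_p.$$
Its rank-$r$ part $\mathcal A^\circ$ is open and has full measure. The map $\Phi$ sends $\mathcal A^\circ$ into the connected manifold $\mathcal P$ of positive semidefinite matrices of rank $r$, whose dimension is
$$b=r\big(2(N+m)-r\big)=2(N+m)K'-r(2K'-r).$$
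Suppose that $2mT_p\le r(2K'-r)$, so that $a\ge b$. We show that $\Phi$ is not injective on any set of full measure in $\mathcal A$.

If $d\Phi$ has rank less than $a$ everywhere, consider a point of maximal rank. Near it, $\Phi$ is a coordinate projection with fibers of positive dimension. Fubini's theorem gives the claim.

Otherwise $a=b$, and the image of $\Phi$ contains an open subset of $\mathcal P$. Since $b<2(N+m)K'$, some nonzero functional was measured. The first such measurement is almost surely nonzero, so $0\notin\mathcal A$.

The map $\Phi:\mathcal A^\circ\to\mathcal P$ is proper, because $\operatorname{tr}\Phi(\tilde B)=\|\tilde B\|_F^2$. It omits all matrices of small trace, so its degree modulo two is zero. By Sard's theorem, its image contains a regular value, which must have at least two preimages. Thus two disjoint open sets map diffeomorphically onto the same open set, and the claim follows.

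Feasibility therefore requires $2mT_p>r(2K'-r)$. This gives the last two cases of (7).

### 2. The pilot design

For $K\le M$, the scheme at the start of Section IV-B works for every $N$. Let $K>M$. During the pilots, we use only $N_0=\min\{N,K-M\}$ elements. Put
$$m=\min\{M,N_0\},\quad r=N_0+m,\quad K'=K-M+m,\quad \nu=M+N_0,$$
$$L=\left\lfloor\frac{r(2K'-r)}{2m}\right\rfloor+1.$$
Then $2m\le r\le K'<L$ and $\nu=r+K-K'$. The right side of (7) equals $\max\{K,L\}$.

Arrange $r$ positions on a cycle. Positions $1,\dots,m$ represent antenna coordinates, and the other $N_0$ represent the elements in use. A *window* is a set of $m$ cyclically consecutive positions.

For $p\le r$, pilot $p$ uses the window $W_p$ that starts at $p$. The next $L-r$ pilots use the windows that start at $1,m+1,2m+1,\dots$ modulo $r$. An element is on exactly when it lies in the current window. If $L<K$, add $K-L$ pilots with the RIS off. All pilot vectors are generic; independent uniform phases give such vectors almost surely.

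Let $c_i$ be the number of the $L$ windows that contain position $i$. The $c_i$ differ by at most one and sum to $mL$. The numbers $K'-c_i-r/2$ therefore have mean in $[-1/2,0)$. They lie in $\{-1/2,1/2\}$ for odd $r$ and in $\{-1,0\}$ for even $r$. Replacing each $-1$ by $-1/2$ gives numbers $\xi_i$ with
$$K'-c_i\le r/2+\xi_i,\qquad |\xi_i|\le1/2,\qquad \sum_i\xi_i<0.\tag{8}$$

### 3. A dimension bound

For $\Delta\in\mathbb C^{r\times K}$ with rows $\delta_i^T$, define
$$V_0=\{\Delta:\ \delta_i^Tx_p=0\text{ for all }p\le L\text{ and }i\in W_p\}.$$

**Lemma 2.** *For generic pilots and $1\le j\le r$, the rank-$j$ matrices in $V_0$ form a set of complex dimension less than $j(\nu-j/2)$.*

*Proof.* For a matrix of rank $j$, let $\ell_i\in\{0,\dots,r\}$ be the least $\ell$ such that
$$\delta_i\in\operatorname{span}(\delta_{i-1},\dots,\delta_{i-\ell}),$$
with indices modulo $r$. Fix these numbers, and let $\mathcal S\subset\mathbb C^{r\times K}$ be the corresponding constructible set. There are finitely many such sets.

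Read the rows cyclically from position $a$. The rank increases exactly at the positions in
$$J_a=\{i:\ ((i-a)\bmod r)<\ell_i\}.$$
Thus $|J_a|=j$. Position $i$ belongs to $J_a$ for exactly $\ell_i$ values of $a$, so $\sum_i\ell_i=rj$.

Choose the rows in this order. A row in $J_a$ has $K$ free parameters, and any other row has at most $\min\{\ell_i,j\}$. Averaging over $a$ gives
$$\dim\mathcal S\le jK+\sum_i(1-\ell_i/r)\min\{\ell_i,j\}.\tag{9}$$

Let $\mu_i(\ell)$ count the pilots $p\le L$ whose windows start in $\{i-\ell+1,\dots,i\}$. In particular, $\mu_i(m)=c_i$. For $\Delta\in\mathcal S$, membership in $V_0$ imposes on $x_p$ as many independent conditions as the rank of the rows in $W_p$. Summing these ranks, the fiber dimension theorem gives, for generic pilots,
$$\dim(\mathcal S\cap V_0)\le\dim\mathcal S-\sum_i\mu_i(\min\{\ell_i,m\}).\tag{10}$$

Let $\mu_i'(\ell)$ be the same count among the first $K'$ pilots. Summing $|J_a|=j$ over their starting positions gives $jK'=\sum_i\mu'_i(\ell_i)$. Clearly $\mu_i'\le\mu_i$. Since every starting position occurs among these pilots, we also have $\mu'_i(\ell)\le K'-(r-\ell)$. Combining these facts with (8)–(10),
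$$\dim(\mathcal S\cap V_0)\le j(K-K')+\sum_it_i,$$
where
$$t_i=\begin{cases}(1-\ell_i/r)\min\{\ell_i,j\},&\ell_i<m,\\ r/2+\xi_i-(1-\ell_i/r)(r-j),&\ell_i\ge m.\end{cases}$$

Set $\lambda_i=\ell_i/2+(1-\ell_i/r)j/2$. Then $\sum_i\lambda_i=j(r-j/2)$, so it suffices to prove that $\sum_i(\lambda_i-t_i)>0$. Direct calculation gives
$$\lambda_i-t_i=\begin{cases}\ell_i^2/(2r)+(1-\ell_i/r)\,|\ell_i-j|/2,&\ell_i<m,\\ (1-\ell_i/r)(r-j)/2-\xi_i,&\ell_i\ge m.\end{cases}$$

Suppose that $j\ge m$. In the first case $|\ell_i-j|\ge1$ and $\ell_i^2\ge\ell_i$, so the difference is at least $1/2\ge-\xi_i$. In the second case it is also at least $-\xi_i$. The sum is positive by (8).

Suppose that $j<m$. Then $j<r/2$ and $r-j\ge3$. In the first case $1-\ell_i/r>1/2$, so the difference exceeds $(j-\ell_i)/4$. In the second case it is at least
$$(r-\ell_i)/4-1/2>(j-\ell_i)/4.$$
The sum is positive because $\sum_i(j-\ell_i)=0$. ∎

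### 4. Transfer to the RIS measurements

In this subsection and the next, $G$ and $B$ are restricted to the $N_0$ elements in use. Fix $G$ such that any $m$ columns are independent, which holds almost surely. Let $V\subset\mathbb C^{\nu\times K}$ be the kernel of the pilot map:
$$\Delta_Hx_p+G\operatorname{diag}(s_p)\Delta_Fx_p=0\quad\text{for all }p.$$

Change antenna coordinates so that the last $M-m$ rows of $G$ vanish. The pilots span $\mathbb C^K$, so the same rows of $\Delta_H$ vanish on $V$. Delete these rows, and discard the equations with $p>L$. This preserves ranks and can only enlarge $V$.

For every $h\le m$, the first $h$ and the last $m-h$ columns of $G$ together form a basis of $\mathbb C^m$. We may therefore choose coordinates such that, for every $h\le m$, the first $h$ columns span $e_1,\dots,e_h$ and the last $h$ columns span $e_{m-h+1},\dots,e_m$.

Let $S_p$ be the set of elements that are on in slot $p$. It is empty, or a set of $m$ elements, or an initial or final segment of the elements. In every case, a vector lies in the range of $G_{S_p}$ exactly when its coordinates in $W_p\cap\{1,\dots,m\}$ vanish.

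For $\tau\in\mathbb C$, let $V_\tau$ be defined by
$$\Delta_Hx_p\in\operatorname{range}G_{S_p},\qquad (\Delta_F)_{S_p}x_p+\tau G_{S_p}^+\Delta_Hx_p=0\qquad(p\le L).$$
At $\tau=1$ these are the pilot equations, and at $\tau=0$ they define the space $V_0$ above. All $V_\tau$ with $\tau\ne0$ are related by row scalings, which preserve rank.

The conditions $\Delta\in V_\tau$ and $\operatorname{rank}\Delta\le j$ define a closed subset of $\mathbb C\times\mathbb P^{rK-1}$. Its fiber dimension is upper semicontinuous in $\tau$, so the dimension at $\tau=1$ is at most the dimension at $\tau=0$. Since $j(\nu-j/2)$ increases for $j\le\nu$, Lemma 2 gives
$$\dim_{\mathbb C}\{\Delta\in V:\operatorname{rank}\Delta=j\}<j(\nu-j/2),\qquad1\le j\le r.\tag{11}$$

### 5. Uniqueness

Return to the original coordinates and the original kernel $V$. Another matrix $B+\Delta$ has the same pilot outputs and Gram matrix as $B$ exactly when
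$$0\ne\Delta\in V,\qquad \Delta B^H+B\Delta^H+\Delta\Delta^H=0.\tag{12}$$

Fix $\Delta$ of rank $j$. The image of $B\mapsto\Delta B^H+B\Delta^H$ consists of the Hermitian forms that vanish on $(\operatorname{range}\Delta)^\perp$. It has real dimension $j(2\nu-j)$. By (11), the semialgebraic set of pairs $(\Delta,B)$ satisfying (12) therefore has real dimension less than $2\nu K$. Its projection onto $B$ has measure zero.

Thus $G$, the Gram matrix and the pilots determine the restricted $B$ almost surely. This property is unaffected by normalizing the columns of $G$. If $N_0<N$, the restricted $B$ is an invertible $K\times K$ matrix, and the remaining rows of $F$ follow from $\Gamma$.

Under Assumption 1, every data pattern occurs infinitely often, so the infinite observation determines every $\Sigma(s)$. By Lemma 1, it then determines $C$ and $H$. The $L^2$ martingale convergence theorem gives $\varepsilon_C+\varepsilon_H\to0$. ∎

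## Appendix C: Proof of Proposition 3

The hypotheses imply $N\ge52K$. For the lower bounds, we condition on any randomness in the design.

### 1. Lower bound from the data length

Call element $n$ *weak* if $\|g_n\|^2<M/(12N)$. A Chernoff bound shows that this has probability at most $e/12<1/4$.

Let $f=\operatorname{vec}(\sqrt KF)$. Reveal $G$, $H$, the noiseless pilot outputs, and the rows of $F$ at weak elements. The revealed part of $f$ is $(I-P)f$, where $P$ is an orthogonal projector depending on $G$, and
$$\mathbb E\operatorname{tr}P\ge NK-MT_p-NK/4\ge NK/4.$$

Let $\hat f$ be the posterior mean given this information and the data outputs $Y_d$. Put $\psi=-P\nabla_{f^*}\log p(f,Y_d\mid G,H)$. Integration by parts along the range of $P$ gives
$$\mathbb E\,\psi^H(f-\hat f)=\mathbb E\operatorname{tr}P.\tag{13}$$

In one data slot, write $A=E\Xi$, where $E=[I,\ G\operatorname{diag}(s)]/\sqrt K$ and $\Xi=\sqrt KB$. Let $R=AA^H+\sigma^2I$. The score for $\Xi_{ik}^*$ has variance $\|R^{-1/2}Ee_i\|^2\|R^{-1/2}Ae_k\|^2$. These variances sum to
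$$\operatorname{tr}(R^{-1}EE^H)\operatorname{tr}(R^{-1}AA^H)\le M\operatorname{tr}\big((AA^H)^{-1}EE^H\big).$$
Given $G$, the matrix $(EE^H)^{-1/2}A$ is standard Gaussian. By the inverse Wishart formula, the right side has mean $M^2/(K-M)\le2M^2/K$.

The data scores are conditionally independent and centered. Hence $\mathbb E\|\psi\|^2\le NK+2T_dM^2/K$. Applying Cauchy–Schwarz to (13) gives
$$\varepsilon_C\ge\frac{\mathbb E\|f-\hat f\|^2}{12NK}\ge\frac1{192\,(1+2/\eta_d)}.$$

### 2. Lower bound from the pilot noise

The prior and the data likelihood are invariant under $B\mapsto Be^{\tau\Omega}$ for skew-Hermitian $\Omega$. Along this flow, the pilot log-likelihood has derivative $\operatorname{Re}\langle\Psi,\Omega\rangle$, where
$$\Psi=\sigma^{-2}\sum_p\big(A_p^Hw_px_p^H-x_pw_p^HA_p\big),\qquad A_p=A(s_p).$$

Let $\{\Omega_a\}$ be an orthonormal basis of the skew-Hermitian matrices, so that $\sum_a\Omega_a^2=-KI$. Integrate $\operatorname{Re}\langle\hat C,C\Omega_a\rangle$ by parts along $\Omega_a$ and sum over $a$. Since $\operatorname{Re}\langle C,C\Psi\rangle=0$, this gives
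$$\mathbb E\operatorname{Re}\langle\hat C-C,C\Psi\rangle=K\,\mathbb E\operatorname{Re}\langle\hat C,C\rangle=KM(1-\varepsilon_C).\tag{14}$$

Averaging over the circular noise gives
$$\mathbb E\|C\Psi\|_F^2=\sigma^{-2}\sum_p\mathbb E\big[\|CA_p^H\|_F^2\|x_p\|^2+\|Cx_p\|^2\|A_p\|_F^2\big].$$
Given $G$, the $K$ column pairs of $(C,A_p)$ are i.i.d. Gaussian. Block $n$ of $\mathbb E[CA_p^H\mid G]$ is $s_{p,n}^*g_ng_n^H$. Gaussian fourth moments therefore give
$$\mathbb E\|CA_p^H\|_F^2\lesssim M^2/K+M^2/N,\qquad \mathbb E\|Cx_p\|^2\|A_p\|_F^2\lesssim M^2\|x_p\|^2/K.$$
Thus $\mathbb E\|C\Psi\|_F^2\lesssim M^2T_p/\sigma^2$. Cauchy–Schwarz in (14) yields $(1-\varepsilon_C)^2\eta_p\lesssim\varepsilon_C$. Together with the previous subsection, this proves the lower bound.

### 3. A receiver attaining the upper bound

We use two published estimates.

- For independent centered $d_1\times d_2$ random matrices $X_t$ with sum $X$, [15] gives
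$$\mathbb E\|X\|^2\lesssim\log^2(d_1+d_2)\Big(\|\mathbb EXX^H\|+\|\mathbb EX^HX\|+\mathbb E\max_t\|X_t\|^2\Big).\tag{15}$$
- For a standard complex Gaussian $a\times b$ matrix $\Xi$ with $a\ge3b$, the smallest-eigenvalue estimate in [16] gives $\Pr(a\|\Xi^+\|^2>t)\le(c/t)^{a-b+1}$ for an absolute constant $c$. Consequently,
$$\mathbb E\|\Xi^+\|^4\lesssim a^{-2}.\tag{16}$$

We may assume $\eta_d\le1$, since otherwise the zero estimate suffices. Then $T'=\lfloor T_d/2\rfloor\ge K$. Put $q=\lceil6K/M\rceil$, and divide the elements as evenly as possible into $2q$ groups. Each group has at least $\max\{4M,N/(4q)\}$ elements. Let $A_\beta=G_\beta F_\beta$ be the sum of $C_n$ over group $\beta$.

*Pilots.* Take a Hadamard matrix whose order is the power of two in $(2q,4q]$. Assign its all-one column to the direct link, and assign a different column to each group as its sequence of signs. Under each row, send the $K$ unit-modulus Fourier pilots. One round uses at most $4qK\le26K^2/M$ slots. Repeat it as often as $T_p$ allows.

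Let $\bar A$ stack $A_1,\dots,A_q$. Least squares gives $\hat A=\bar A+\tilde W$, where $\tilde W$ is independent of the channel and has i.i.d. Gaussian entries of variance $v\le2\sigma^2/T_p$.

Given $G$, block $\beta$ of $\hat A$ is $\Lambda_\beta^{1/2}\Xi_\beta$. Here $\Lambda_\beta=G_\beta G_\beta^H/K+vI$, and the $\Xi_\beta$ are independent standard Gaussian matrices. By (16), $\mathbb E\|\Lambda_\beta^{-1}\|^2\lesssim K^2q^2$.

Consider the $\lceil q/2\rceil$ blocks with the smallest $\|\Lambda_\beta^{-1}\|$. For each of them, $\|\Lambda_\beta^{-1}\|^2$ is at most twice the average over all blocks. Together they have at least $3K$ rows. A second use of (16) gives
$$\mathbb E\|\hat A^+\|^4\lesssim q^2.\tag{17}$$

*Data.* In the first $T'$ data slots, all elements of group $\beta\le q$ share a phase $\omega_{\beta t}$. Every other element has its own phase $s_{nt}$. All these phases are independent and uniform on $\{\pm1,\pm\jmath\}$. For an element $n$ outside the first $q$ groups, form
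$$S_t=s_{nt}^*\,y_t\,[\omega_{1t}y_t^H,\dots,\omega_{qt}y_t^H].$$
Given the channel, the $S_t$ are i.i.d., and (3) shows that their mean is the rank-one matrix $C_n\bar A^H$.

Let $\bar S$ be their average, and let $\bar S_{(1)}$ be its best rank-one approximation. Estimate $C_n$ by $\bar S_{(1)}(\hat A^+)^H$. The next $T'$ slots exchange the roles of the two halves of the surface.

*Error.* The estimation error is
$$(\bar S_{(1)}-C_n\bar A^H)(\hat A^+)^H-C_n(\hat A^+\tilde W)^H.\tag{18}$$

The matrix $C_n$ is independent of $(\hat A,\tilde W)$. By (17) and Cauchy–Schwarz, the second term has mean squared Frobenius norm
$$\frac M{NK}\,\mathbb E\|\hat A^+\tilde W\|_F^2\lesssim\frac MN\,q^2Mv\lesssim\frac MN\,\eta_p.$$

For the first term, let $R_t=\Sigma(s_t)+\sigma^2I$. Given the channel and the pattern,
$$\mathbb E\big[\|y_t\|^2y_ty_t^H\big]=(\operatorname{tr}R_t)R_t+R_t^2\preceq2M\|R_t\|^2I.$$
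Given the channel alone, both $\|\mathbb ES_tS_t^H\|$ and $\|\mathbb ES_t^HS_t\|$ are therefore at most $2qM\,\mathbb E\|R_t\|^2$. Also, $\|S_t\|^2=q\|y_t\|^4$.

For a fixed unit-modulus pattern, $G\operatorname{diag}(s)F$ has the law of $(GG^H)^{1/2}$ times an independent copy of $H$. Gaussian concentration gives, for $p\ge1$, the unconditional bounds
$$\big(\mathbb E\|R_t\|^p\big)^{1/p}\lesssim(1+p/K)^2,\qquad \big(\mathbb E\|y_t\|^{2p}\big)^{1/p}\lesssim M(1+p/M)^3.$$
Taking $p=4+\log T'$, we obtain
$$\big(\mathbb E\max_{t\le T'}\|y_t\|^8\big)^{1/2}\lesssim M^2+p^6\lesssim MT'.$$

Let $\zeta=\mathbb E[\|\bar S-C_n\bar A^H\|^2\mid G,B]$. Applying (15) conditionally, followed by Jensen's inequality, gives
$$(\mathbb E\zeta^2)^{1/2}\lesssim \frac{qM\log^2K}{T'}.$$
Since $C_n\bar A^H$ has rank one,
$$\|\bar S_{(1)}-C_n\bar A^H\|_F^2\le8\|\bar S-C_n\bar A^H\|^2.$$
The data are independent of $\tilde W$. By (17), the first term of (18) therefore has mean squared Frobenius norm at most
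$$8\,\mathbb E\big[\zeta\|\hat A^+\|^2\big]\lesssim\frac{q^2M\log^2K}{T'}\lesssim\frac MN\,\eta_d\log^2K.$$
Summing over the $N$ elements and dividing by $M$ completes the proof. ∎
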